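# A SHORT PROOF OF CONVERGENCE OF THE EMPIRICAL MEAN METHOD FOR SLOWLY VARYING DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gordienko, Ruiz de Chávez and Zaitseva proved that the empirical mean method is consistent for a bounded equicontinuous class of losses when the observations are independent and their laws are tight and slowly varying. We derive this theorem from a finite cover of a compact subset of $\mathbb{R}^m$ and the variance of a sum of indicators. No limit theorem and no compactness in a space of functions or measures is used. The same argument, supplemented by a concentration inequality, proves their estimate of the rate of convergence.

2020 *Mathematics Subject Classification*: Primary 90C15; Secondary 60F25.

*Key words and phrases*: empirical mean method, slowly varying measures, equicontinuity, finite partitions, Ky Fan metric.

## 1. Motivation

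This note concerns the estimation of a minimal risk from data whose law drifts in time.

The data are independent random vectors $\xi_1,\xi_2,\ldots$ in a closed set $S\subset\mathbb{R}^m$, with unknown laws $\mu_1,\mu_2,\ldots$. A decision $\alpha$ from a nonempty set $\mathcal A$ incurs the loss $f(\alpha,x)$ at $x\in S$. Write $\mathcal F:=\{f(\alpha,\cdot):\alpha\in\mathcal A\}$ and $\nu\varphi:=\int_S\varphi\,d\nu$, and introduce the empirical and the average measure

$$\hat\mu_t:=\frac1t\sum_{k=1}^t\delta_{\xi_k},\qquad \bar\mu_t:=\frac1t\sum_{k=1}^t\mu_k .$$

The minimal risk at time $t$, its empirical estimate, and the error are

$$R_t^*:=\inf_{\varphi\in\mathcal F}\mu_t\varphi,\qquad L_t^*:=\inf_{\varphi\in\mathcal F}\hat\mu_t\varphi,\qquad \Delta_t:=|R_t^*-L_t^*|. \tag{1.1}$$

The main theorem of Gordienko, Ruiz de Chávez and Zaitseva [4] gives conditions under which $E\Delta_t\to0$. Their proof builds a metric on $\mathcal F$ adapted to $\{\mu_t\}$ and turns the observations into random Lipschitz functions on the closure of $\mathcal F$. It uses the Arzelà–Ascoli theorem twice, and concludes with the Banach space law of large numbers of Hoffmann-Jørgensen and Pisier [5].

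We know of no other published proof, but two shorter ones can be assembled from classical material.

The first starts from Wellner's theorem [11] that the bounded Lipschitz distance between $\hat\mu_t$ and $\bar\mu_t$ tends to zero almost surely when $\{\bar\mu_t\}$ is tight. One then passes to $\mathcal F$ by the theorems of Prokhorov and Ranga Rao [9]. This leaves the uniform law of large numbers inside a quoted result.

The second is the usual net, or bracketing, argument. One restricts $\mathcal F$ to a compact set, takes a finite net of functions from the Arzelà–Ascoli theorem, and applies a law of large numbers to each member. For i.i.d. data, see [3] and [1, Lemma 3.2].

The proof below needs only the finite cover with which the usual proof of the Arzelà–Ascoli theorem begins. No net of functions has to be built, because the frequencies with which the sample visits the resulting cells already control all of $\mathcal F$. This also simplifies the rate estimate. For the bounded Lipschitz ball on a cube, an $\varepsilon$-net has a number of members exponential in $\varepsilon^{-m}$ [6], whereas $O(\varepsilon^{-m})$ cells suffice.

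The ingredients are not new. Partitions on whose cells an equicontinuous class is almost constant go back at least to Ranga Rao [9]. Estimating cell frequencies by their variances is the method of Dudley [2] for i.i.d. samples; see also [1, Lemma 4.1] and the "single scale" bound in [10]. The drift is separated from the sampling error as in [4] and in Mohri and Muñoz Medina [8], who also use McDiarmid's inequality for drifting laws. Our contribution is to show that these devices suffice for both theorems of [4].

Sections 2 and 3 state the two theorems, and Section 4 proves them.

## 2. Convergence in $\mathbb{L}_1$

**Assumption 1.** There is $M<\infty$ such that $|\varphi|\le M$ on $S$ for all $\varphi\in\mathcal F$. Moreover, for every $\varepsilon>0$, each $x\in S$ has an open neighbourhood $U_x$ in $S$ such that

$$|\varphi(y)-\varphi(x)|\le\varepsilon\qquad\text{for all } y\in U_x,\ \varphi\in\mathcal F. \tag{2.1}$$

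The drift of the laws is measured by

$$\beta_t:=\frac1t\sum_{k=1}^t\rho_{\mathcal F}(\mu_k,\mu_t),\qquad\text{where}\quad \rho_{\mathcal F}(\mu,\nu):=\sup_{\varphi\in\mathcal F}|\mu\varphi-\nu\varphi|. \tag{2.2}$$

**Definition 1** ([4]). The sequence $\{\mu_t\}$ is *slowly varying with respect to* $\rho_{\mathcal F}$ if $\beta_t\to0$.

**Theorem 1** ([4, Theorem 1]). *Suppose that $\mathcal F$ satisfies Assumption 1, that $\beta_t\to0$, and that*

$$\lim_{n\to\infty}\sup_{t\ge1}\mu_t\{x\in S:|x|>n\}=0. \tag{2.3}$$

*Then $E\Delta_t\to0$ as $t\to\infty$.*

**Remark 1.** (a) As an infimum of continuous functions of $(\xi_1,\ldots,\xi_t)$, the estimate $L_t^*$ is an upper semicontinuous function of the sample. Hence $\Delta_t$ is measurable, both here and in Section 3.

(b) The proof of Theorem 1 uses only pairwise independence of the $\xi_k$ and tightness of the averages $\bar\mu_t$. With tightness expressed through compact sets, $S$ may be any separable metric space.

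## 3. The rate of convergence

For the rate, the losses may be unbounded. The error is measured in the Ky Fan metric

$$\kappa(0,\Delta_t):=\inf\{u>0:P(\Delta_t>u)<u\}.$$

**Assumption 2.** For some finite constants $a,b,\gamma,\sigma\ge0$,

$$|\varphi(x)|\le an^\gamma,\qquad|\varphi(x)-\varphi(y)|\le bn^\sigma|x-y| \tag{3.1}$$

whenever $\varphi\in\mathcal F$, $n\ge1$ is an integer, and $x,y\in S$ satisfy $|x|,|y|\le n$.

**Theorem 2** ([4, Theorem 2]). *Suppose that $\mathcal F$ satisfies Assumption 2 and that $K_\lambda:=\sup_tE|\xi_t|^\lambda$ is finite for all $\lambda>0$. If $0<\delta<1/(m+2)$, then*

$$\kappa(0,\Delta_t)\le c(\delta,t)\,t^{-\delta}+\min\{1,\beta_t\},\qquad t\ge1, \tag{3.2}$$

*where $c(\delta,t)\to0$ as $t\to\infty$.*

In [4] the main step towards (3.2) is outlined as an adaptation of [3], based on the entropy estimates of [6]. The proof in Section 4.2 replaces these estimates by a count of cubes.

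## 4. Proofs

### 4.1. The proof of Theorem 1

Fix $\varepsilon>0$. Since $S$ is closed, (2.3) gives a compact set $Q\subset S$ with $\bar\mu_t(S\setminus Q)\le\varepsilon$ for all $t$. Cover $Q$ by finitely many neighbourhoods $U_{x_1},\ldots,U_{x_N}$ as in (2.1), and partition it into the cells $B_i:=(Q\cap U_{x_i})\setminus\bigcup_{j<i}U_{x_j}$. Then every $\varphi\in\mathcal F$ satisfies

$$\Big|\varphi-\sum_{i=1}^N\varphi(x_i)\mathbf 1_{B_i}\Big|\le g\quad\text{on }S, \tag{4.1}$$

where $g:=\varepsilon+M\mathbf 1_{S\setminus Q}$.

Integrate (4.1) with respect to $\hat\mu_t$ and $\bar\mu_t$. Since $|\varphi(x_i)|\le M$ and $|\bar\mu_t\varphi-\mu_t\varphi|\le\beta_t$, we get

$$\Delta_t\le\sup_{\varphi\in\mathcal F}|\hat\mu_t\varphi-\mu_t\varphi|\le\beta_t+\hat\mu_tg+\bar\mu_tg+MW_t, \tag{4.2}$$

where $W_t:=\sum_{i=1}^N|\hat\mu_t(B_i)-\bar\mu_t(B_i)|$.

The frequency $\hat\mu_t(B_i)$ is an average of $t$ independent indicators. Its mean is $\bar\mu_t(B_i)$ and its variance is at most $\bar\mu_t(B_i)/t$. So, by the Cauchy–Schwarz inequality,

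$$EW_t\le\sum_{i=1}^N\sqrt{\bar\mu_t(B_i)/t}\le\sqrt{N/t}. \tag{4.3}$$

Also $E\hat\mu_tg=\bar\mu_tg\le(1+M)\varepsilon$. Therefore

$$E\Delta_t\le\beta_t+2(1+M)\varepsilon+M\sqrt{N/t}.$$

The number $N$ does not depend on $t$. Let $t\to\infty$, and then $\varepsilon\to0$. ∎

### 4.2. The proof of Theorem 2

We use McDiarmid's inequality [7]: if $W$ is a measurable function of $t$ independent random vectors, and changing any one argument changes $W$ by at most $d$, then

$$P(W>EW+s)\le\exp\big(-2s^2/(td^2)\big),\qquad s>0. \tag{4.4}$$

Put $p:=\gamma+\sigma+m/2$, choose $\eta>0$ with $\delta+p\eta<1/(m+2)$, and let $\lambda:=\gamma+1/\eta$. For a given $t\ge1$ set

$$h:=t^{-1/(m+2)},\qquad n:=\lceil t^\eta\rceil,\qquad Q:=\{x\in S:|x|\le n\}.$$

The grid of half-open cubes of side $h$ cuts $Q$ into nonempty cells $B_1,\ldots,B_N$, where $N\le(2n/h+2)^m\le(4n/h)^m$. Pick $x_i\in B_i$. By (3.1), we have $|\varphi(x_i)|\le an^\gamma$, and (4.1) holds with

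$$g:=b\sqrt m\,n^\sigma h+G,\qquad G(x):=a(2|x|)^\gamma\mathbf 1_{\{|x|>n\}}.$$

The moment condition makes $g$ integrable under each $\mu_k$. The derivation of (4.2) used only (4.1) and the bound on $|\varphi(x_i)|$, so it now gives

$$\Delta_t\le\beta_t+2b\sqrt m\,n^\sigma h+T_t+an^\gamma W_t,\qquad T_t:=\hat\mu_tG+\bar\mu_tG. \tag{4.5}$$

Since $n^{\gamma-\lambda}\le1/t\le h^2$,

$$ET_t=2\bar\mu_tG\le2^{\gamma+1}aK_\lambda n^{\gamma-\lambda}\le2^{\gamma+1}aK_\lambda h^2.$$

Markov's inequality yields

$$P(T_t>h)\le2^{\gamma+1}aK_\lambda h. \tag{4.6}$$

By (4.3) and $1/t=h^{m+2}$, we have $EW_t\le(4n)^{m/2}h$. Changing one observation changes $W_t$ by at most $2/t$. Hence (4.4) gives

$$P\big(W_t>(4n)^{m/2}h+h\big)\le e^{-th^2/2}\le\frac{2}{th^2}=2h^m\le2h. \tag{4.7}$$

By (4.5)–(4.7), there is a constant $C$, independent of $t$, such that $u_t:=Cn^ph$ satisfies

$$P(\Delta_t>\beta_t+u_t)<u_t\le\beta_t+u_t.$$

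As $\kappa$ never exceeds $1$, it follows that

$$\kappa(0,\Delta_t)\le\min\{1,\beta_t+u_t\}\le u_t+\min\{1,\beta_t\}.$$

This is (3.2) with $c(\delta,t):=t^\delta u_t$. Finally, $n\le2t^\eta$ gives $c(\delta,t)\le2^pC\,t^{\delta+p\eta-1/(m+2)}\to0$. ∎
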